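\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\K}{\mathcal K}
\newcommand{\Sh}{\mathcal S}
\newcommand{\W}{\mathcal W}
\newcommand{\FF}{\mathscr F}
\newcommand{\dd}{\mathsf d}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

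\title{The number of leaders in self-attention dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tokens driven by pure self-attention with identity weights cluster on a convex polytope whose vertices act as leaders. This has been proposed as an explanation for the low rank of attention matrices. We study how the number of leaders depends on the number $n$ of tokens. For independent isotropic tokens in $\R^d$, whose law has dimension $D>2$ at the edge of its support, we find a transition of bounded width at depth $\frac1D\log n$. Before it, tokens follow the mean-field flow and attention is diffuse. After it, there are at least of order $n^{(d-1)/D}$ leaders, each of which holds the attention of order $n^{1-(d-1)/D}$ tokens forever. In particular, the self-attention matrix has no good approximation of rank $o(n^{(d-1)/D})$. For tokens drawn from a sphere, a positive fraction become leaders. For tokens drawn from a ball, at least of order $n^{1-1/d}$ do, far more than the input has extreme points.
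\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
{\small\tableofcontents}

\part{Introduction and main results}

\section{Introduction}

A self-attention layer \cite{Vas} compares all pairs among $n$ tokens, and is therefore costly on long contexts. Several ways of reducing this cost start from the observation that the $n\times n$ self-attention matrix is often close to a matrix of low rank \cite{Lin}. It is natural to ask whether the attention mechanism produces this structure by itself, and whether the rank stays small as $n$ grows.

Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR} took up the first question in the continuous-depth model of \cite{San}. With identity weights, the tokens $x_1(t),\dots,x_n(t)\in\R^d$ solve
\begin{equation}\label{e:dyn}
\dot x_i(t)=\sum_{j=1}^nP_{ij}(t)x_j(t),\qquad
P_{ij}(t)=\frac{e^{\ip{x_i(t)}{x_j(t)}}}{\sum_{l=1}^ne^{\ip{x_i(t)}{x_l(t)}}},
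\end{equation}
where time stands for depth. They proved that the rescaled tokens $z_i(t)=e^{-t}x_i(t)$ converge, and that their convex hull shrinks to a polytope $\K$ \cite[Theorem 8.1]{GLPR}. The vertices of $\K$ are the \emph{leaders}. When $d=1$ there are at most two, and $P(t)$ tends to a matrix of rank at most three, whatever $n$ is \cite[Theorem 2.1]{GLPR}. From simulations, they suggested that in higher dimension too the leaders are far fewer than the tokens and $P(t)$ becomes low-rank.

Our goal is to address the second question. Symmetric configurations such as regular polygons have $n$ leaders, so the question concerns typical inputs, and we draw the tokens independently from a fixed rotation-invariant law. The difficulty is that leaders are defined at $t=+\infty$, whereas the usual stability estimate, whose Lipschitz constant is of order $e^{2t}$, ties \eqref{e:dyn} to its mean-field limit only for $t=O(\log\log n)$.

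\subsection{Summary of contributions and plan of the paper}

The answer is governed by the dimension $D$ of the law at the edge of its support: a ball of small radius $s$ centered at an outermost point has mass of order $s^D$. We assume $D>2$ and set
\begin{equation}\label{e:crit}
t_*:=\frac{\log n}{D},\qquad \gamma:=\frac{d-1}{D}.
\end{equation}

\noindent{\it (i)} In {\bf Section \ref{s:before}} we show that until depth $t_*-O(1)$ a typical token stays close to its mean-field trajectory, and gives a small weight to every token. The proof is in {\bf Section \ref{s:proof1}}.
\medskip

\noindent{\it (ii)} {\bf Section \ref{s:after}} contains the main result. By depth $t_*+O(1)$, at least of order $n^\gamma$ tokens have become distinct leaders. Each has of order $n^{1-\gamma}$ followers, whose rows in $P(t)$ become Boolean at a doubly exponential rate. The proof, in {\bf Section \ref{s:proof2}}, uses a deterministic criterion for the appearance of a leader whose constants do not depend on $n$.
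\medskip

\noindent{\it (iii)} We deduce that at all later depths $P(t)$ is far from every matrix of rank $o(n^\gamma)$. So the bounded rank found in dimension one does not persist in higher dimension, even for the uniform law on a ball in $\R^3$.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
\textbf{Law of the tokens}&\textbf{Critical depth}&\textbf{Leaders}&\textbf{Cluster size}\\
\midrule
uniform on a sphere, $d\ge4$&$\frac1{d-1}\log n$&$\asymp n$&$\asymp1$\\[2pt]
uniform on a ball, $d\ge3$&$\frac1d\log n$&$\gtrsim n^{1-1/d}$&$\asymp n^{1/d}$\\[2pt]
edge dimension $D>2$&$\frac1D\log n$&$\gtrsim n^{\gamma}$&$\asymp n^{1-\gamma}$
\end{tabular}
\medskip
\caption{The scaling laws. The last column refers to the clusters of Theorem \ref{t:main}, which together contain a positive fraction of the tokens.}
\end{table}

\begin{remark}[Other weights]
If $V$ is a positive multiple of $I_d$ and $Q^\top K$ is symmetric positive definite, the map $x\mapsto(Q^\top K)^{1/2}x$ and a change of time reduce the dynamics with weights $(Q,K,V)$ to \eqref{e:dyn}. Our results then apply to laws which are isotropic in the new variables.
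\end{remark}

\subsection{Notation}
We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\Sp$ for the unit sphere, and $[n]=\{1,\dots,n\}$. Initial positions are written $q=ru$ with $u\in\Sp$. In particular $x_j(0)=q_j=r_ju_j$, and $\mu^n=\frac1n\sum_j\delta_{q_j}$. The positive constants $c,C$ may change from line to line, and never depend on $n$ or $t$.

\subsection{Related work}

\subsubsection{Leaders}
The closest work is \cite{GLPR}, from which we use well-posedness, convergence, and the monotonicity of distances and convex hulls. For hardmax attention, convergence toward leaders is proved in \cite{AFZ}, and described through the Frank--Wolfe algorithm in \cite{AGR}. These results concern a fixed sequence of tokens. The mean-field equation is studied in \cite{San,CACP}. To our knowledge, no estimate on the growth of the number of leaders of \eqref{e:dyn} for random tokens was available.

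\subsubsection{Clusters on the sphere}
When the tokens are normalized at each layer, identity weights lead to a single cluster \cite{Persp}, and the clusters one counts are metastable \cite{BPA,KPR}. Bruno, Pasqualotto and Agazzi \cite{BPA} follow the sampling fluctuations of uniform tokens for a time of order $\log n$, by linearizing around the symmetric solution. We adopt the same starting point. In their model the temperature is fixed, one unstable mode dominates, and the number of clusters does not depend on $n$. In \eqref{e:dyn} the range of attention shrinks relative to the cloud, and the fluctuations that decide the outcome are those on the smallest scale.

\subsubsection{Long contexts}
The passage from diffuse to concentrated attention in one layer, when the inverse temperature grows with $n$, is analyzed in \cite{CLPR,BCLPR}. The depth $t_*$ is a dynamical counterpart of these thresholds. The rank of attention at initialization is studied in \cite{NNT}, and condensation of attention in a related dynamical model in \cite{GYC}.

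\subsubsection{Random polytopes}
Describing the boundary of a random convex hull by paraboloids, as we do below, is standard in stochastic geometry \cite{CSY}. Our selection of a leader by a penalized maximum is in the spirit of Ekeland's variational principle \cite{Eke}.

\section{Diffuse attention up to the critical depth}\label{s:before}

We work with the following class of laws.

\begin{definition}\label{d:law}
Let $d\ge2$. A probability measure $\mu$ on $\R^d$ is \emph{isotropic with edge dimension} $D=d-1+a$, where $a\ge0$, if
\begin{itemize}
\item it is rotation-invariant and supported in a ball $\B=\{|q|\le R_0\}$;
\item $cs^a\le\mu(|q|\ge R_0-s)\le Cs^a$ for $0<s\le R_0$;
\item $\int|q|^{-5/2}\diff\mu(q)<+\infty$.
\end{itemize}
\end{definition}

The uniform law on a sphere has $D=d-1$, and the uniform law on a ball in dimension $d\ge3$ has $D=d$. The radius is arbitrary. \emph{From now on $\mu$ is such a law with $D>2$, and $q_1,\dots,q_n$ are independent with law $\mu$.}

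The mean-field flow $\bar X_t$ is obtained by replacing the sums in \eqref{e:dyn} with integrals against $\mu$; see \eqref{e:flow}. It is radial, and the law of $e^{-t}\bar X_t(q_1)$ tends to the uniform law on a sphere of some radius $R_\infty>0$ (Lemma \ref{l:mf}). No cluster forms in this limit. Our first result says how long it describes the tokens.

\begin{theorem}[Mean-field behavior before the critical depth]\label{t:before}
For every $\varepsilon>0$ there is $C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,
\[
|x_1(t)-\bar X_t(q_1)|\le\varepsilon\quad\text{and}\quad\max_{j\in[n]}P_{1j}(t)\le\varepsilon\qquad\text{for all }t\le t_*-C.
\]
\end{theorem}

The first bound is on the tokens before rescaling, whose norm reaches the order $n^{1/D}$.

The value of $t_*$ can be guessed as follows. At time $t$, a token attends to those which started within distance $e^{-t}$ of a point on the edge. There are about $ne^{-Dt}$ of them, so the sampling noise has relative size $e^{-D(t_*-t)/2}$. We prove that older perturbations, measured by their oscillation over the range of attention, grow only like $e^t$ up to polynomial factors. When $D>2$ they are dominated by the current noise.

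\section{A scaling law for leaders}\label{s:after}

At the critical depth, individual tokens take over.

\begin{theorem}[Number and size of clusters]\label{t:main}
For every $\varepsilon>0$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$, there is a set $\mathcal I\subset[n]$ with $\#\mathcal I\ge cn^\gamma$ and the following properties.
\begin{enumerate}[(i)]
\item The limits $v_i=\lim_{t\to+\infty}z_i(t)$, $i\in\mathcal I$, are distinct vertices of $\K$.
\item For each $i\in\mathcal I$, at least $cn^{1-\gamma}$ indices $j$, including $i$, satisfy
\[
|x_j(t)-x_i(t)|\le1\quad\text{and}\quad P_{ji}(t)\ge1-C\exp(-ce^{t-t_*})\qquad\text{for all }t\ge t_*.
\]
\item For each $i\in\mathcal I$, at most $Cn^{1-\gamma}$ of the $z_j(t)$ converge to $v_i$.
\end{enumerate}
\end{theorem}

These clusters contain a positive fraction of all tokens. Hence the depth in Theorem \ref{t:before} is optimal up to an additive constant, and neither exponent in Theorem \ref{t:main} can be raised without lowering the other. The rank of attention is bounded below accordingly.

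\begin{corollary}[No low-rank approximation]\label{c:rank}
For every $\varepsilon>0$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,
\[
\|P(t)-N\|_F\ge c\sqrt n\ge c\|P(t)\|_F
\]
for all $t\ge t_*+C$ and all matrices $N$ of rank at most $cn^\gamma$.
\end{corollary}

We can also identify the limit polytope to leading order.

\begin{corollary}[Shape of the polytope]\label{c:shape}
As $n\to+\infty$, $\K$ converges in probability, in Hausdorff distance, to the centered ball of radius $R_\infty$.
\end{corollary}

For the uniform law on a ball, the convex hull of the input has of order $n^{(d-1)/(d+1)}$ vertices on average \cite{Ray}. Since $\K$ has at least of order $n^{(d-1)/d}$ vertices, almost all leaders start in the interior of that hull.

Theorem \ref{t:main} rests on two effects. At depth $t_*-O(1)$ the boundary of the cloud is very round on large scales, while only boundedly many tokens compete for attention at a given place. Such a cloud must have peaks, and a peak cannot be erased later because the convex hull only shrinks. Inside a peak, the competing tokens push each other apart until one is left.

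\begin{remark}[Scope]
On the sphere, Theorem \ref{t:main} gives the exact order of the number of leaders. When $a>0$ it gives a lower bound on this number: we do not describe the tokens outside the clusters of the theorem. The dimension is fixed, and the constants are not explicit.
\end{remark}

\part{Proofs}

\section{Preliminaries}

\subsection{The flow}
For a compactly supported probability measure $\pi$, \cite[Proposition 6.6]{GLPR} provides a unique flow of smooth diffeomorphisms of $\R^d$ with $X_0=\mathrm{id}$ and
\begin{equation}\label{e:flow}
\dot X_t(q)=m_t(X_t(q)),\qquad m_t=\nabla f_t,\qquad f_t(x)=\log\int e^{\ip x{X_t(q')}}\diff\pi(q').
\end{equation}
The \emph{Gibbs measure} at $x$ is proportional to $e^{\ip x{X_t}}\pi$, and we write $\E_x$ for its expectation. Under it, $X_t$ has mean $m_t(x)$ and covariance $\Sigma_t(x)=\nabla^2f_t(x)$. We use plain symbols for $\pi=\mu^n$, so that $x_j(t)=X_t(q_j)$, and barred symbols for $\pi=\mu$.

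As $f_t$ is convex, distances between trajectories are non-decreasing \cite[Lemma 7.2]{GLPR}. As $X_t$ is open, the maximum of $|X_t|$ on a ball is attained on its boundary. Also $|X_t|\le R_0e^t$ on $\B$. The convex hull of the $z_j(t)$ is non-increasing \cite[Proposition 8.2]{GLPR}, and every affine function $\psi$ satisfies
\begin{equation}\label{e:affine}
\ddt\big(e^t\psi(z_j)\big)=e^t\sum_lP_{jl}\psi(z_l).
\end{equation}

\begin{lemma}\label{l:gap}
Let $o\in\R^d$, $A>0$, $g(z)=A+\ip o{o-z}$ and $\mathcal C=\{z:g(z)\ge\frac14|z-o|^2\}$. Suppose that all $z_j(0)$ lie in $\mathcal C$, and set $g_j(t)=g(z_j(t))$. Then all $z_j(t)$ lie in $\mathcal C$, the functions $e^tg_j(t)$ are non-decreasing, and
\begin{equation}\label{e:gap}
\ip z{y-z_j(t)}\ge\tfrac12g_j(t)-\tfrac32g(y)-4|z-o|^2\qquad\text{for }z\in\R^d,\ y\in\mathcal C.
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\mathcal C$ is convex, and the second follows from \eqref{e:affine}. The left side of \eqref{e:gap} equals $g_j-g(y)+\ip{z-o}{y-o}-\ip{z-o}{z_j-o}$. It remains to use $|\ip{z-o}{y'-o}|\le\frac12g(y')+2|z-o|^2$, valid for $y'\in\mathcal C$.
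\end{proof}

\subsection{The mean-field solution}
By symmetry, $\bar X_t(ru)=\rho_t(r)u$ and $\bar m_t(\rho u)=M_t(\rho)u$. Set $R=R(t)=\rho_t(R_0)$. The eigenvalues of $\bar\Sigma_t(\rho u)$ are $M'(\rho)$ along $u$ and $M(\rho)/\rho$ on $u^\perp$.

\begin{lemma}\label{l:mf}
The following hold.
\begin{enumerate}[(i)]
\item $e^{-t}R(t)$ decreases to some $R_\infty>0$. For $r_0>0$ and $r\in[r_0,R_0]$, we have $\rho_t(r)\ge c(r_0)e^t$ and $1\le\partial_r\rho_t(r)\le C(r_0)$.
\item For $\rho>0$, $R-C/\rho\le M\le R$, $M'\le C\rho^{-2}$ and $|M''|\le C\rho^{-3}$. For $|x|\le R+1$, $\bar f_t(x)\ge|x|R-Dt-C$.
\item For large $t$, $M'(\rho)\le\frac54M(\rho)/\rho$ for all $\rho>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. Growth.} Fix $0<r<R_0$ and let $\rho=\rho_t(r)$. Convexity gives $\rho\dot\rho\ge\bar f_t(\rho u)$. By symmetry, the exponential in $\bar f_t$ can be replaced with $\cosh$. So the right side is positive and non-decreasing in $t$, and $\rho\to+\infty$. Restricting the integral to $r'\ge r$ and $|u'-u|\le1/\rho$ gives $\bar f_t(\rho u)\ge\rho^2-C\log\rho$ for large $\rho$. Thus $\dot\rho\ge\rho-1$ eventually, and $\rho\ge ce^t$. Since $\dot R=M(R)\le R$, the function $e^{-t}R$ decreases to a positive limit, and $\omega:=1-M(R)/R$ is integrable in time.

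\step{Step 2. Radial distances.} Let $S=R-\ip u{\bar X_t}\in[0,2R]$ and $\mathsf N_t(s)=\mu(S\le s)$. Under the Gibbs measure at $\rho u$, the law of $S$ is proportional to $e^{-\rho s}\diff\mathsf N_t(s)$. Its mean, variance and third central moment are $R-M$, $M'$ and $-M''$. Hence $|M''|\le2RM'$, and $M'\le8M'(R)$ on $[R-1/R,R]$. Put
\[
\mathsf v(t)=1+t+\int_0^tM_s'(R(s))\diff s.
\]
By Gr\"onwall's lemma, $R_0-r\le e^{-8\mathsf v(t)}/R(t)$ implies $R(s)-\rho_s(r)\le1/R(t)$ for $s\le t$. So $\mathsf N_t(2/R)\ge e^{-C\mathsf v}$. For $0<\rho\le R$, the event $\rho S\ge s$ therefore has Gibbs probability at most $e^{C\mathsf v-s}$, whence
\[
M'(\rho)\le C\mathsf v^2/\rho^2.
\]
We also have $M'(R)\le2R^2\omega$, so $\mathsf v=o(e^{2t})$. Combining the two bounds, $\dot{\mathsf v}\le1+o(\mathsf v)$, and $\mathsf v\le Ce^{t/2}$. Thus $M_t'(\rho_t(r))\le C(r_0)e^{-t}$ for $r\in[r_0,R_0]$. As $\partial_r\rho_t=\exp\int_0^tM_s'(\rho_s)\diff s$, this proves (i).

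\step{Step 3. Moments.} By (i) and Definition \ref{d:law},
\[
\mathsf N_t(s)\asymp\min(1,s/R)^{(d-1)/2}\min(1,s)^a
\]
uniformly in $t$ and $s$. So $\mathsf N_t(2s)\le C\mathsf N_t(s)$, which gives $\int(\rho s)^ke^{-\rho s}\diff\mathsf N_t\le C\mathsf N_t(1/\rho)$ for $k\le3$. Since $\int e^{-\rho s}\diff\mathsf N_t\ge\mathsf N_t(1/\rho)/e$, we obtain (ii).

\step{Step 4. Near the origin.} If $R\rho$ exceeds a large constant, (iii) follows from (ii). By (i), the law of $\bar X_t/R$ tends to the uniform law on $\Sp$. Hence $s\mapsto M_t(s/R)/R$ converges in $C^1_{\rm loc}$ to
\[
\varphi(s)=\frac{I_{d/2}(s)}{I_{d/2-1}(s)}=\sum_{k\ge1}\frac{2s}{s^2+j_k^2},
\]
where the $j_k$ are the positive zeros of the Bessel function $J_{d/2-1}$ \cite[\S15.41]{Wat}. As $\varphi(s)/s$ is positive and decreasing, $\varphi'\le\varphi/s$. This gives (iii) for bounded $R\rho$.
\end{proof}

In particular, for fixed $r_0>0$,
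\begin{equation}\label{e:sigma}
|\bar\Sigma_t(x)|\le1+Ce^{-t}\ \text{ if }|x|\ge\rho_t(r_0),\qquad
|\nabla\bar\Sigma_t(x)|\le Ce^{-t}\ \text{ if }|x|\ge R/2.
\end{equation}

\section{Proof of Theorem \ref{t:before}}\label{s:proof1}

Fix $\kappa$ with $1<\kappa<\min(2,D/2)$. We use the remaining time, a tolerance and a noise level:
\[
\tau=\tau_t:=t_*-t,\qquad\theta_t:=e^{-\kappa\tau},\qquad\nu_t:=\tau^2e^{-D\tau/2}.
\]
We let $\xi_t=X_t-\bar X_t$, and split $\B$ into a \emph{shell} $\Sh=\{r_0\le|q|\le R_0\}$ and a \emph{core} $\B\setminus\Sh$.

\subsection{The first layers}
The flow is very unstable near the origin. We first reach a time after which the core receives almost no attention.

\begin{proposition}\label{p:early}
There is $\eta>0$ with the following property. Define $t_1$ by $R(t_1)=\eta\log n$, and fix $r_0>0$. With probability $1-o(1)$,
\[
|\xi_t(q)|+|\nabla^j(f_t-\bar f_t)(x)|\le n^{-\eta}\theta_t
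\]
for all $t\le t_1$, $q\in\Sh$, $|x|\le R+1$ and $0\le j\le d+1$.
\end{proposition}

\begin{proof}
Constants in this proof do not depend on $\eta$. Let $w(q)=e^{\ip x{\bar X_t(q)}-|x|R}\le1$. By Lemma \ref{l:mf}, $\int w\diff\mu\ge cR^{-D}$. Let
\[
\mathsf b(q)=\big(1+|x|\,|\bar X_t(q)-\bar m_t(x)|\big)|q|^{-5/4}\mathbf 1_{|q|\ge n^{-1/5}}.
\]
With probability $1-o(1)$ we have $\int|q|^{-5/2}\diff\mu^n\le C$, and, for all $t\le t_1$, $|x|\le R+1$ and monomials $\mathsf p$ of degree at most $d+1$,
\begin{equation}\label{e:hoeff}
\Big|\int\mathsf p(\bar X_t)w\diff(\mu^n-\mu)\Big|\le n^{-1/2+\eta},\qquad
\Big|\int\mathsf bw\diff(\mu^n-\mu)\Big|\le n^{-1/5}.
\end{equation}
Indeed, up to powers of $\log n$, the integrands and their Lipschitz constants in $(t,x)$ are bounded by $1$ and $n^{1/4}$ respectively, so Hoeffding's inequality on a net of polynomial size applies.

The spherical average of $w$ increases with $|q|$, so $\bar\E_x|q|^{-5/2}\le\int|q|^{-5/2}\diff\mu$. Also $|x|^2\operatorname{tr}\bar\Sigma_t(x)\le CR^2$ by Lemma \ref{l:mf}. The Cauchy--Schwarz inequality and \eqref{e:hoeff} give
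\begin{equation}\label{e:gain}
\int\mathsf bw\diff\mu^n\le CR\int w\diff\mu^n.
\end{equation}

Define
\[
\Gamma_t(r)=\Big(\frac{\min(\rho_t(r),R_0)}r\Big)^{5/4},\qquad
E(t)=\sup_{n^{-1/5}\le|q|\le R_0}\frac{|\xi_t(q)|}{\Gamma_t(|q|)}.
\]
Then $1\le\Gamma\le Cr^{-5/4}$. Moreover $|\bar\Sigma_t(\bar X_t)|\le\dot\Gamma/\Gamma+CR$, by Lemma \ref{l:mf}(iii) when $\rho<R_0$ and $t$ is large, by (ii) when $\rho\ge R_0$, and by $|\bar\Sigma|\le R^2$ for bounded $t$.

Suppose that $E\le n^{-1/3}$, so that $|\xi_t|\le Cn^{-1/12}$ on the set defining $E$. We pass from $\bar m_t(x)$ to $m_t(x)$ in three moves.
\begin{itemize}
\item Replace $\mu$ with $\mu^n$. By \eqref{e:hoeff}, this costs at most $n^{-1/2+2\eta}$.
\item Move the points $\bar X_t(q_j)$ with $|q_j|\ge n^{-1/5}$ linearly to $X_t(q_j)$. Along the way the Gibbs weights change by a factor $1+o(1)$, and the mean $m$ has derivative $\E_x[\xi+(X-m)\ip x\xi]$. By \eqref{e:gain}, this costs at most $CRE$.
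\item Move the other points. They have mass at most $Cn^{-1/2}$, and their norm is at most $R+CE$ because $|X_t|$ is largest on $\partial\B$. This costs at most $n^{-1/2+\eta}$.
\end{itemize}
Since $|\nabla\bar\Sigma|\le CR^3$, we also have $|\bar m_t(X_t)-\bar m_t(\bar X_t)|\le(|\bar\Sigma_t(\bar X_t)|+1)|\xi_t|$. Therefore $\dot E\le CRE+2n^{-1/2+2\eta}$. As $\int_0^{t_1}R\le C\eta\log n$, we get $E\le n^{-1/2+C\eta}$. For small $\eta$ this keeps $E$ below $n^{-1/3}$ up to time $t_1$. The same three moves change the Gibbs moments of order at most $d+1$, and $f_t$ itself, by at most $n^{-1/2+C\eta}$. Since $\theta_t\ge n^{-\kappa/D}$ and $\kappa/D<1/2$, the claim follows for small $\eta$.
\end{proof}

The function $R(t)-\rho_t(r)$ is non-decreasing in $t$, and equals $R(t)$ at $r=0$. We may thus fix $r_0$, as small as we wish, so that for large $n$
\begin{equation}\label{e:r0}
R(t)-\rho_t(r_0)\ge2+2(d+4)/\eta\qquad\text{for }t\ge t_1.
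\end{equation}
We set $C_1=2+\sup_t(R(t)-\rho_t(r_0))$, which is finite by Lemma \ref{l:mf}. In the rest of this section, constants depend only on $\mu$, $\kappa$, $\eta$ and $r_0$.

\subsection{Lifting to a paraboloid}
Let $H_t=\frac12|X_t|^2$, $Y_t=(X_t,H_t)$ and $Z_t=Y_t-\bar Y_t=(\xi_t,G_t)$. A hat denotes the value on the outer sphere, as in $\hat Z_t(u)=Z_t(R_0u)$. For any map $Y=(X,H)$ from $\B$ to $\R^{d+1}$, define
\[
F[Y,\pi](x)=\frac{\int\big(X,\,H-\frac12|x-X|^2\big)e^{H-\frac12|x-X|^2}\diff\pi}{\int e^{H-\frac12|x-X|^2}\diff\pi}.
\]
Then $F_t:=F[Y_t,\mu^n]$ equals $(m_t,\ip x{m_t}-\frac12|x|^2)$, and \eqref{e:flow} becomes
\begin{equation}\label{e:lift}
\dot Y_t=(0,H_t)+F_t(X_t).
\end{equation}
The same holds with bars. The advantage of this form is its translation covariance: for a constant $\zeta=(\zeta_X,\zeta_H)$,
\begin{equation}\label{e:cov}
F[Y+\zeta,\pi](x+\zeta_X)=F[Y,\pi](x)+\zeta.
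\end{equation}

Given $t$ and $u$, let $\dd(q')=e^t|q'-R_0u|$. For $q'=r'u'\in\B$ we have $\dd\asymp e^t(R_0-r')+e^t|u'-u|$. Hence $\mu(\dd\le\frac12)\ge ce^{-Dt}$ and $\mu(\dd\le s)\le Cs^De^{-Dt}$. For $\Phi:\B\to\R^{d+1}$, set
\[
\|\Phi\|_{t,u}=\sup_\B\frac{|\Phi|}{1+\dd},\qquad
\FF_{t,u}(\Phi,y)=F[\bar Y_t+\Phi,\mu](Ru+y).
\]

\begin{lemma}\label{l:smooth}
There is $c_0>0$ such that, if $\|\Phi\|_{t,u}\le c_0$ and $|y|\le C_1$, the increments $\Delta Y=(\Delta X,\Delta H)=\bar Y_t+\Phi-\bar Y_t(R_0u)$ satisfy
\begin{equation}\label{e:star}
\begin{gathered}
|\Delta Y|\le C(1+\dd)^2,\qquad\Delta H\le\tfrac12+\tfrac12|\Delta X|-c\dd,\\
\Delta H-\tfrac12|y-\Delta X|^2\le C-c\dd.
\end{gathered}
\end{equation}
On this set of $(\Phi,y)$, the map $\FF_{t,u}-\bar Y_t(R_0u)$ and each of its derivatives are bounded, uniformly in $t\ge0$ and $u$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma \ref{l:mf}(i) on the shell, and from $\dd\ge ce^t$ on the core. When $\Phi=0$, we have $\Delta H\le-\frac12R(R_0-r')$ and $|\Delta X|\ge\frac12R|u'-u|$, so $\Delta H-\frac12|\Delta X|\le-2c\dd$. This gives the second bound for small $c_0$, and the third follows.

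Now $\FF_{t,u}-\bar Y_t(R_0u)$ is a quotient of integrals of the form
\begin{equation}\label{e:int}
e^{Dt}\int\mathsf p(\Delta Y,y)\,e^{\Delta H-\frac12|y-\Delta X|^2}\diff\mu,
\end{equation}
with $\mathsf p$ a polynomial. By \eqref{e:star}, the integrand and each of its derivatives in $(\Phi,y)$ are bounded by $Ce^{-c\dd}$. In the denominator $\mathsf p=1$, and the set $\{\dd\le1\}$ contributes at least $c$.
\end{proof}

\subsection{The linearized equation}
Let $\Lambda=\operatorname{diag}(I_d,2)$. We extend functions $\zeta:\Sp\to\R^{d+1}$ to $\B$ by $\zeta(ru)=\zeta(u)$, and define
\begin{align}
\mathcal L_t\zeta(u)&:=\Lambda\zeta(u)+\partial_\Phi\FF_{t,u}(0,0)[\zeta-\zeta(u)]\label{e:L1}\\
&\phantom{:}=(0,\zeta_H(u))+\nabla\bar F_t(Ru)\zeta_X(u)+\mathsf K_t\zeta(u).\label{e:L2}
\end{align}
Here $\mathsf K_t\zeta(u)=\partial_\Phi\FF_{t,u}(0,0)[\zeta]$, and the second line follows from \eqref{e:cov}. We measure oscillations by
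\[
[\zeta]_t=\sup_{u,u'}\frac{|\zeta(u)-\zeta(u')|}{1+e^t|u-u'|}.
\]
Lemma \ref{l:smooth} gives
\begin{equation}\label{e:Lbound}
\|\mathcal L_t\zeta-\Lambda\zeta\|_\infty\le C_2\min(\|\zeta\|_\infty,[\zeta]_t),\qquad
\|\mathsf K_t\zeta\|_{C^j}\le C(j)e^{jt}\|\zeta\|_\infty.
\end{equation}
For the second bound, note that $\mathsf K_t\zeta(u')=\partial_\Phi\FF_{t,u}(0,R(u'-u))[\zeta]$ for $u'$ near $u$.

\begin{lemma}\label{l:linear}
If $\dot\zeta_t=\mathcal L_t\zeta_t$ for $t\ge s\ge0$, then $[\zeta_t]_t\le C(1+t-s)^2e^{t-s}\|\zeta_s\|_\infty$.
\end{lemma}

\begin{proof}
\textbf{Smooth data.} Fix an integer $J\ge C_2+3$, and suppose that $\|\zeta_s\|_{C^j}\le e^{js}$ for $j\le J$. The operator $\mathcal L_t$ commutes with the action $\zeta\mapsto(O^{-1}\zeta_X(O\cdot),\zeta_H(O\cdot))$ of rotations. So it commutes with the generators
\[
\mathcal D_\Omega\zeta=(\partial_{\Omega u}\zeta_X-\Omega\zeta_X,\ \partial_{\Omega u}\zeta_H),
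\]
where $\Omega$ runs over a basis of the skew-symmetric matrices. Let $\mathsf a_j(t)$ be the maximum of $e^{-jt}\|\mathcal D_{\Omega_1}\cdots\mathcal D_{\Omega_j}\zeta_t\|_\infty$. Every function satisfies $[\zeta]_t\le Ce^{-t}(\max_\Omega\|\mathcal D_\Omega\zeta\|_\infty+\|\zeta\|_\infty)$. Hence \eqref{e:Lbound} yields
\[
\dot{\mathsf a}_J\le(2+C_2-J)\mathsf a_J\le-\mathsf a_J,\qquad
\dot{\mathsf a}_j\le(2-j+Ce^{-t})\mathsf a_j+C\mathsf a_{j+1}\quad(j<J).
\]
By descending induction, $\mathsf a_j\le Ce^{-(t-s)/2}$ for $j\ge3$, and then $\mathsf a_j\le Ce^{(2-j)(t-s)}$ for $j\le2$. Thus $[\zeta_t]_t\le C(\mathsf a_1+e^{-t}\mathsf a_0)\le Ce^{t-s}$.

\step{Bounded data.} Let $\zeta^0$ solve the equation with $\mathsf K_t$ removed from \eqref{e:L2}, and with $\zeta^0_s=\zeta_s$. For each $u$ this is a block triangular system with bounded coefficients and diagonal blocks $\bar\Sigma_t(Ru)$ and $1$. By \eqref{e:sigma}, $\|\zeta^0_t\|_\infty\le C(1+t-s)e^{t-s}\|\zeta_s\|_\infty$. The difference $\zeta-\zeta^0$ solves the full equation with zero datum and source $\mathsf K_t\zeta^0_t$. By \eqref{e:Lbound}, the first part applies to this source, and Duhamel's formula concludes the proof.
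\end{proof}

\subsection{Sampling errors in a shrinking window}
Close to $t_*$, the sample is irregular in some directions. We therefore work near one direction $u_0$. Given large parameters $\alpha$ and $\tau_0$, set $t_0=t_*-\tau_0$ and
\[
\W_t=\{u:e^t|u-u_0|\le e^{\alpha\tau}\},\qquad
\W_t^+=\{u:e^t\operatorname{dist}(u,\W_t)\le\tau^3\}.
\]
Both windows shrink with $t$, and $\W_{t_1}=\Sp$ for large $n$. Let $p=d+D$.

\begin{lemma}\label{l:sample}
Let $u_0$ be deterministic or equal to $u_1$, and let $\tau_0$ be large depending on $\alpha$. With probability at least $1-e^{-\tau_0}$, the following holds for all $t\in[t_1,t_0]$ and $u\in\W_t^+$. If $\phi\in C^d(\Sh)$ satisfies $|\nabla^j\phi|\le e^{jt}(1+\dd)^{-p}$ for $j\le d$, then
\begin{equation}\label{e:disc}
e^{Dt}\Big|\int_\Sh\phi\diff(\mu^n-\mu)\Big|\le\nu_t.
\end{equation}
Moreover,
\begin{equation}\label{e:count}
\#\{j:\dd(q_j)\le1\}\ge ce^{D\tau},\qquad\#\{j:\dd(q_j)\le s\}\le Ce^{D\tau}s^p\quad(s\ge1).
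\end{equation}
\end{lemma}

\begin{proof}
We use Bernstein's inequality in Hilbert space, a consequence of \cite[Theorem 3.4]{Pin}: independent centered vectors of norm at most $B$, whose second moments sum to at most $V$, have a sum of norm larger than $x$ with probability at most $2\exp(-x^2/(2V+2Bx/3))$.

Fix $(t,u)$. The functions $\phi$ are bounded in the Hilbert norm
\[
\|\phi\|^2=\sum_{j\le d}e^{(d-2j)t}\int_\Sh|\nabla^j\phi|^2(1+\dd)^{2D}\diff q.
\]
By the Sobolev inequality at scale $e^{-t}$, evaluation at $q\in\Sh$ has norm at most $C(1+\dd(q))^{-D}$. So Bernstein's inequality applies to the centered evaluations at the $q_j$, with $B=C$ and $V=Cne^{-Dt}=Ce^{D\tau}$. For any fixed $c'>0$, it shows that \eqref{e:disc} holds with right side $c'\nu_t$, outside an event of probability $2e^{-c\tau^2}$. If $u_0=u_1$, we condition on $q_1$, whose contribution is at most $Ce^{-D\tau}$.

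The class of functions changes by a bounded factor when $t$ moves by $1$ and $u$ by $e^{-t}$. It thus suffices to take a union bound over $\tau\in\tau_0+\mathbb N$ and over $Ce^{\alpha d\tau}$ directions for each $\tau$.

For \eqref{e:count}, apply \eqref{e:disc} to a bump function and to $c(1+\dd^2)^{-p/2}$. Tokens of the core are counted only if $s\ge ce^t$, in which case the upper bound exceeds $n$.
\end{proof}

\subsection{Nonlinear stability}
Write $[Z]_{t,u}=\|(Z_t-\hat Z_t(u))\mathbf 1_\Sh\|_{t,u}$.

\begin{proposition}\label{p:local}
Choose $\alpha$, then $\tau_0$, then $n$ large enough. On the events of Proposition \ref{p:early} and Lemma \ref{l:sample}, for $t\in[t_1,t_0]$, $u\in\W_t$ and $r\in[r_0,R_0]$,
\begin{gather}
[Z]_{t,u}\le\theta_t,\qquad|\partial_t\hat Z_t(u)-\Lambda\hat Z_t(u)|\le C\theta_t,\label{e:out1}\\
|\xi_t(ru)|+e^{-t}|\nabla\xi_t(ru)|+|\partial_rZ_t(ru)|\le C\theta_t.\label{e:out2}
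\end{gather}
Moreover, $\Delta Y=Y_t-\hat Y_t(u)$ satisfies \eqref{e:star} on $\B$. The constants do not depend on $\alpha$ or $\tau_0$.
\end{proposition}

\begin{proof}
We continue $\hat Z$ linearly outside the window: let $\zeta_t(u)=\hat Z_t(u)$ while $u\in\W_t$, and $\dot\zeta_t(u)=\mathcal L_t\zeta_t(u)$ afterwards. This linear Volterra equation has a unique continuous solution on $[t_1,t_0]\times\Sp$. Suppose that up to some time, for $u\in\W_t$ and $r\in[r_0,R_0]$,
\begin{equation}\label{e:boot}
[\zeta_t]_t\le\theta_t,\qquad[Z]_{t,u}\le\theta_t,\qquad
|\Sigma_t(X_t(ru))-\bar\Sigma_t(\bar X_t(ru))|\le\theta_t.
\end{equation}
We will derive the other claims and show that \eqref{e:boot} holds with $\theta_t/2$. By continuity, it then holds until $t_0$. It holds at $t_1$, because Proposition \ref{p:early} and Lemma \ref{l:smooth} give, on $\Sh$,
\begin{equation}\label{e:start}
|Z_t|+|\nabla^jF_t(X_t)-\nabla^j\bar F_t(\bar X_t)|\le n^{-\eta/2}\theta_t\qquad(t\le t_1,\ j\le d).
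\end{equation}

\step{Step 1. Attention is local.} For $u\in\W_t^+$, the triangle inequality gives $[Z]_{t,u}\le C\tau^3\theta_t\le c_0$. So $\Delta Y=Y_t-\hat Y_t(u)$ satisfies \eqref{e:star} on $\Sh$. On the sphere of radius $r_0$ we have $|G_t-\hat G_t(u)|\le R$, and \eqref{e:r0} gives
\[
\Delta H\le-(d+4)R/\eta\le-(d+4)\log n.
\]
This extends to the core, on which $H_t$ is largest at the boundary. So \eqref{e:star} holds on $\B$. Furthermore, the core contributes $O(n^{-1})$ to the integrals \eqref{e:int} which define $F_t$ and its first $d$ derivatives, and likewise for $\bar Y_t$. Using \eqref{e:count} in the proof of Lemma \ref{l:smooth}, we obtain
\begin{equation}\label{e:Fbdd}
|\nabla^jF_t(x)|\le C\qquad\text{for }|x-\hat X_t(u)|\le C_1,\ 1\le j\le d.
\end{equation}

\step{Step 2. Regularity of the flow.} Let $u\in\W_t$ and $q=ru\in\Sh$. By \eqref{e:sigma}, \eqref{e:boot} and \eqref{e:start}, $|\Sigma_s(X_s(q))|\le1+Ce^{-s}+\theta_s$ for $s\le t$. The propagator of this matrix from $s$ to $t$ therefore has norm at most $Ce^{t-s}$. We have
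\[
\partial_t\nabla\xi=\Sigma(X)\nabla\xi+\big(\Sigma(X)-\bar\Sigma(\bar X)\big)\nabla\bar X,
\]
with $|\nabla\bar X_t|\le Ce^t$ and $|\partial_r\bar X_t|\le C$. Since $\kappa>1$, it follows that
\begin{equation}\label{e:dxi}
e^{-t}|\nabla\xi_t(q)|+|\partial_r\xi_t(q)|\le C\theta_t.
\end{equation}
In particular $|X_t(q)-\hat X_t(u)|\le C_1-1$.

A direction $u\in\W_t^+\setminus\W_t$ left the window less than a time $\tau^3e^{-\alpha\tau}$ ago, and has been in the larger window since. By \eqref{e:Fbdd}, it still satisfies $|X_t(q)-\hat X_t(u)|\le C_1$ and the bound on the propagator. Differentiating \eqref{e:lift} repeatedly and using \eqref{e:start} and \eqref{e:Fbdd}, we get by induction, for $u\in\W_t^+$,
\begin{equation}\label{e:reg}
|\nabla X_t(q)|\le Ce^t,\qquad|\nabla^jY_t(q)|\le Ce^{jt}\quad(2\le j\le d).
\end{equation}

\step{Step 3. Replacing the sample with its law.} Let $u\in\W_t$. On $\Sh\cap\{\dd\le\tau^2\}$ the bounds \eqref{e:reg} hold, and interpolation with \eqref{e:star} gives $|\nabla H_t|\le Ce^t(1+\dd)^2$. Hence the integrands in \eqref{e:int}, multiplied by a smooth cutoff at $\dd\asymp\tau^2$, are bounded multiples of test functions for \eqref{e:disc}. By \eqref{e:star} and \eqref{e:count}, what is cut off contributes $O(e^{-c\tau^2})$ for both measures. With $\Phi=(Z_t-\hat Z_t(u))\mathbf 1_\Sh$, Step 1 and \eqref{e:cov} give
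\begin{equation}\label{e:noise}
F_t(\hat X_t(u)+y)=\hat Z_t(u)+\FF_{t,u}(\Phi,y)+O(\nu_t)\qquad\text{in }C^1(\{|y|\le C_1\}).
\end{equation}
Taking $y=0$ proves the second bound in \eqref{e:out1}. Its first $d$ components read $\partial_t\hat\xi=\hat\xi+O(\theta_t)$, so $|\hat\xi_t(u)|\le C\theta_t$.

Next take $y=X_t(q)-\hat X_t(u)$. By \eqref{e:dxi}, it is within $C\theta_t$ of $\bar X_t(q)-Ru$. Lemma \ref{l:smooth} gives $|\nabla F_t(X_t)-\nabla\bar F_t(\bar X_t)|\le C\theta_t$ at $q$. So $\partial_t\partial_rG=\partial_rG+O(\theta_t)$, which completes \eqref{e:out2}. For the first $d$ components, \eqref{e:sigma} gives the better bound
\begin{equation}\label{e:better}
|\Sigma_t(X_t(q))-\bar\Sigma_t(\bar X_t(q))|\le C\big([Z]_{t,u}+\nu_t+e^{-t}\theta_t\big).
\end{equation}

\step{Step 4. Directions which have left the window.} Suppose that $u'$ leaves the window at time $s$, and let $q'=r'u'\in\Sh$. We claim that for $s\le t\le t_0$,
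\begin{equation}\label{e:crude}
|F_t(X_t(q'))-e^{(t-s)\Lambda}\hat Y_s(u')|\le e^{C\tau_s}.
\end{equation}
We restart the rescaling at time $s$, writing $z_j=e^{s-t}x_j(t)$ and $z=e^{s-t}X_t(q')$. We use Lemma \ref{l:gap} with $o=\hat X_s(u')$ and $A=1$. It applies because, by \eqref{e:star},
\[
g_j(s)=1-\Delta H+\tfrac12|\Delta X|^2\ge\tfrac14|\Delta X|^2+c\dd(q_j).
\]
By \eqref{e:count}, $\sum_je^{-g_j(s)/8}\le Ce^{D\tau_s}$, and $g_{\min}:=\min_jg_j$ is at most $C$ at time $s$.

Consider the Gibbs measure at a point $e^{t-s}z'$. By \eqref{e:gap}, a token with $g_j\ge6g_{\min}+16|z'-o|^2$ has weight at most $\exp(-\frac14e^{2(t-s)}g_j)$. Since $e^{t-s}g_j(t)\ge g_j(s)$, the Gibbs mean of $g_j$ is at most
\[
6g_{\min}+16|z'-o|^2+Ce^{D\tau_s}.
\]
We apply this at the token achieving $g_{\min}$ and at $z'=z$, recalling that $|z_j-o|^2\le4g_j$. It shows that $\Xi=g_{\min}+|z-o|^2+e^{D\tau_s}$ satisfies $\dot\Xi\le C\Xi$. As $t-s\le\tau_s$, both $\Xi$ and the Gibbs mean of $g_j$ at $X_t(q')$ are at most $e^{C\tau_s}$. Since $\frac12\big||z_j|^2-|o|^2\big|\le1+3g_j$, this proves \eqref{e:crude}.

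The barred version of \eqref{e:crude} also holds, because $\bar F_t(\bar X_t(q'))=\bar Y_t(R_0u')+O(1)$ for all $r'\in[r_0,R_0]$ by Lemma \ref{l:smooth}. Hence $V_t=Z_t(q')-e^{(t-s)\Lambda}\hat Z_s(u')$ satisfies $|\dot V|\le|V|+e^{C\tau_s}$, and $|V_s|\le C\theta_s(R_0-r')$ by \eqref{e:out2}. In addition, $\dot\zeta=\Lambda\zeta+O(1)$ at $u'$, by \eqref{e:Lbound} and \eqref{e:boot}. Therefore
\[
|Z_t(q')-\zeta_t(u')|\le C\theta_t(R_0-r')+e^{C\tau_s}\min(1,t-s).
\]
For directions $u'$ still in the window, this holds without the last term.

Now let $u\in\W_t$. Then $e^t|u-u'|\ge\frac12e^{\alpha\tau_s}\min(1,t-s)$. If $\alpha$ is large, the last term is thus at most $C\theta_t^2\dd(q')$, and we conclude that
\begin{equation}\label{e:close}
\|(Z_t-\zeta_t)\mathbf 1_\Sh\|_{t,u}\le C(e^{-t}+\theta_t)\theta_t.
\end{equation}

\step{Step 5. Conclusion.} We take $y=0$ in \eqref{e:noise} and expand to first order in $\Phi$, using Lemma \ref{l:smooth}. Comparing with \eqref{e:L1} by means of \eqref{e:close}, and neglecting the core as in Step 1, we get
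\[
|\dot\zeta_t-\mathcal L_t\zeta_t|\le C(\nu_t+\theta_t^2+e^{-t}\theta_t)\qquad\text{on }\W_t.
\]
The left side vanishes outside $\W_t$. Since $\kappa<D/2$ and $t_1\to+\infty$, the right side is at most $\lambda\theta_t$, where $\lambda$ is as small as we wish when $\tau_0$ and $n$ are large. Also $\|\zeta_{t_1}\|_\infty\le\lambda\theta_{t_1}$. Since $\kappa>1$, Lemma \ref{l:linear} and Duhamel's formula give $[\zeta_t]_t\le C\lambda\theta_t$. By \eqref{e:close} and \eqref{e:better}, the other two quantities in \eqref{e:boot} obey the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:before}]
Choose $r_0$ so that also $\mu(|q|<r_0)\le\varepsilon/3$, and take $u_0=u_1$. For $t\le t_1$, Proposition \ref{p:early} and Lemma \ref{l:mf}(ii) give $|\xi_t(q_1)|\le\theta_t$ and $P_{1j}\le Ce^{-D\tau}$. For $t\in[t_1,t_0]$, Proposition \ref{p:local} gives $|\xi_t(q_1)|\le C\theta_t$, and \eqref{e:star} with \eqref{e:count} gives $P_{1j}\le Ce^{-D\tau}$. It remains to take $\tau_0$ large.
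\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{s:proof2}

\subsection{A criterion for the appearance of a leader}
The next statement is deterministic, and holds for any number of tokens.

\begin{proposition}\label{p:pin}
Let $p\ge1$, $b\in(0,1)$ and $\delta>0$. Let $L$ be large enough, depending only on $p$ and $b$, and set $A=L^{1-b}$. Suppose that a point $o$ and a solution to \eqref{e:dyn} satisfy the following at time $0$.
\begin{enumerate}[(a)]
\item \emph{Roundness.} All tokens satisfy $\frac12|x_j|^2-\frac12|o|^2\le A+\frac A{4L^2}|x_j-o|^2$. Some token satisfies $|x_j-o|\le L$ and $|x_j|^2\ge|o|^2-A$.
\item \emph{Sparsity.} For $|y-o|\le4L$ and $s\ge1$, at most $L^{b/5}s^p$ tokens satisfy $\ip y{x_j}\ge\max_l\ip y{x_l}-s$.
\item \emph{Separation.} The tokens in $\mathcal J=\{j:\ip o{o-x_j}\le L^3\}$ are at mutual distance at least $\delta$.
\end{enumerate}
Then there is $i\in\mathcal J$ such that $z_i(t)$ converges to a vertex $v$ of $\K$ with $|v-o|\le5L$. Moreover, every token with $|x_j(0)-x_i(0)|\le c$ satisfies
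\[
|x_j(t)-x_i(t)|\le1,\qquad P_{ji}(t)\ge1-C\exp(-ce^t)\qquad\text{for all }t\ge0,
\]
where $c,C$ depend only on $p,b,\delta,L$.
\end{proposition}

\begin{proof}
Set $\sigma=L^{-b}$, $T=\log(1/\sigma)$ and $\ell=(\log L)^3$. In Steps 1--3, constants depend only on $p$ and $b$. By (a), Lemma \ref{l:gap} applies, and we use its notation. Together with (b), it gives
\begin{gather}
\#\{j:g_j(t)\le s\}\le L(se^t)^p\qquad\text{for }s\ge1,\label{e:cap}\\
\ip y{y-z_j(t)}\ge\tfrac12g_j(t)-350L^2\qquad\text{for }y\in\mathcal C\text{ with }g(y)\le20L^2.\label{e:gap2}
\end{gather}

\step{Step 1. Norms barely decrease.} Suppose that $g_i(t)\le20L^2$, and put $\Delta_j=e^{2t}\ip{z_i}{z_i-z_j}$. Then $P_{ij}\le e^{-\Delta_j}$. By \eqref{e:cap} and \eqref{e:gap2}, at most $(CL^3e^ts)^p$ tokens have $\Delta_j\le s$, for $s\ge1$. So the tokens with $\Delta_j\ge s$ have total weight at most $(CL^3e^t)^pe^{-s/2}$, and
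\begin{equation}\label{e:loss}
\ddt\frac{|z_i|^2}2=-e^{-2t}\sum_jP_{ij}\Delta_j\ge-C(\log L+t)e^{-2t}.
\end{equation}

\step{Step 2. A penalized maximum.} Let
\[
\Psi(z)=\tfrac12|z|^2-\tfrac12|o|^2-\tfrac\sigma{2L}|z-o|^2,\qquad\Psi^*(t)=\max_j\Psi(z_j(t)).
\]
By (a), $\Psi^*(0)\ge-A$ and $\Psi(z_j)+\frac\sigma{4L}|z_j-o|^2\le A$. The latter persists in time, as its left side is convex. While $\Psi^*\ge-3A$, a maximizer $z_i$ therefore satisfies $|z_i-o|\le4L$ and $g_i\le20L^2$. Maximality gives $\ip{\nabla\Psi(z_i)}{z_i-z_j}\ge\frac14|z_i-z_j|^2$ for all $j$. So $\lambda=-\ddt\Psi(z_i)$ satisfies, for $t\le T$,
\[
\tfrac14\sum_jP_{ij}|z_i-z_j|^2\le\lambda\le\ell e^{-2t}+4\sigma\sum_jP_{ij}|z_i-z_j|\le\ell e^{-2t}+8\sigma\sqrt\lambda,
\]
where we used \eqref{e:loss}. Thus $\lambda\le2\ell e^{-2t}+64\sigma^2\le3\ell e^{-2t}$. Since $2\ell\le A$, the condition $\Psi^*\ge-3A$ holds until time $T$, and
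\[
\Psi^*(t)-\Psi^*(T)\le2\ell e^{-2t}\qquad\text{for }t\le T.
\]

Let $z_*$ be the position of a maximizer at time $T$, and $\psi(z)=\ip{\nabla\Psi(z_*)}{z_*-z}$. By convexity, $\psi(z_j(t))\ge-2\ell e^{-2t}$ for $t\le T$. So \eqref{e:affine} gives $e^T\psi(z_j(T))\ge\psi(z_j(0))-2\ell$. The point $\nabla\Psi(z_*)$ lies on the segment $[o,z_*]$. Applying (b) to it, we find
\begin{equation}\label{e:k}
\#\{j:\psi(z_j(T))\le\sigma\}\le k:=L^{b/5}(5\ell)^p.
\end{equation}
Note that $\ell k^4\sigma\to0$ as $L\to+\infty$.

\step{Step 3. A permanent peak.} The function
\[
U_t(y)=\max_j\ip y{z_j(t)}-\tfrac12|y|^2=\max_j\big(\tfrac12|z_j(t)|^2-\tfrac12|y-z_j(t)|^2\big)
\]
is non-increasing in $t$, because the convex hull shrinks. Let $h_*=\frac12|z_*|^2$, and call a token \emph{high} if $\frac12|z_j(T)|^2\ge h_*-\ell\sigma^2$. A high token within distance $\sqrt\sigma$ of $z_*$ at time $T$ satisfies
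\[
\psi(z_j(T))\le\ell\sigma^2+\sigma/2+4\sigma^{3/2}\le\sigma.
\]
By \eqref{e:k} and the pigeonhole principle, there is a closed ball $\mathcal B$ centered at $z_*$, of radius at most $\sqrt\sigma$, whose boundary is at distance at least $\sqrt\sigma/(4k)$ from every high token.

Let $y\in\partial\mathcal B$, let $j$ be high, and set $s=|y-z_j(T)|$. Then $|z_j(T)-z_*|\le5ks$. Since $\Psi(z_j(T))\le\Psi(z_*)$,
\[
\tfrac12|z_j(T)|^2-h_*\le20k\sigma s+13k^2\sigma s^2\le s^2/4,
\]
and $s^2/4\ge\ell\sigma^2$. So the term of index $j$ in $U_T(y)$ is at most $h_*-\ell\sigma^2$. The same is obviously true of tokens which are not high. Hence
\begin{equation}\label{e:moat}
U_t\le h_*-\ell\sigma^2\qquad\text{on }\partial\mathcal B,\text{ for all }t\ge T.
\end{equation}

Points of $\mathcal B$ with $\frac12|z|^2\ge h_*-\ell\sigma^2$ have $g\le20L^2$. By \eqref{e:loss}, the token which is at $z_*$ at time $T$ satisfies $U_t(z)\ge\frac12|z|^2\ge h_*-\frac12\ell\sigma^2$ for as long as it stays in $\mathcal B$. By \eqref{e:moat}, it never leaves. So for $t\ge T$ the non-increasing function $h(t)=\max_{\mathcal B}U_t$ is at least $h_*-\frac12\ell\sigma^2$, and the maximum is attained at an interior point $y_t$. A paraboloid which achieves $U_t(y_t)$ has a local maximum at $y_t$. Thus $y_t$ is the position of a token, $h(t)=\frac12|y_t|^2$, and by \eqref{e:loss},
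\begin{equation}\label{e:h1}
h(t)-h(\infty)\le C(\log L+t)e^{-2t}.
\end{equation}

Let $v=y_\infty$ be a limit point of $y_t$. Fix $t\in[T,\infty]$ and let $s\le t$. For all $j$, the quantity $\ip{y_t}{y_t-z_j(s)}$ is at least $-350L^2$ by \eqref{e:gap2}, and at least $h(\infty)-h(s)$ if $s\ge T$. By \eqref{e:affine}, \eqref{e:gap2} and \eqref{e:h1}, it follows that $e^s\ip{y_t}{y_t-z_j(s)}\ge\frac12g_j(0)-CL^{2+b}$. In particular,
\begin{equation}\label{e:outJ}
e^{2s}\ip{y_t}{y_t-z_j(s)}\ge\tfrac14e^sg_j(0)\qquad\text{for }j\notin\mathcal J.
\end{equation}

\step{Step 4. Localizing the competitors.} From now on, constants may depend on $L$ and $\delta$. By \eqref{e:cap}, $\#\mathcal J\le C$ and $\sum_je^{-g_j(0)/16}\le C$. For the token at $y_t$, \eqref{e:outJ} with $s=t$ then gives $\sum_jP_{ij}\Delta_j\le C$. This improves \eqref{e:h1} to $h(t)-h(\infty)\le C_3e^{-2t}$.

For $t\ge T$, set $\beta_j=e^{2t}\ip v{v-z_j}$. Since $v$ belongs to the convex hull of the $z_j(t)$, and $U_t(v)\le h(t)$,
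\begin{equation}\label{e:beta}
-C_3\le\min_j\beta_j\le0,\qquad\dot\beta_j=\beta_j+\sum_lP_{jl}\beta_l\ge\beta_j-C_3.
\end{equation}
We claim that
\begin{equation}\label{e:quad}
|x_j-e^tv|^2\le C(\beta_j+C_3).
\end{equation}
If $z_j\in\mathcal B$, this follows from $\frac12|z_j|^2\le h(t)$ and the identity
\[
\tfrac12|z_j-v|^2=\ip v{v-z_j}+\tfrac12|z_j|^2-h(\infty).
\]
Otherwise the segment $[v,z_j]$ meets $\partial\mathcal B$. Then \eqref{e:moat} gives $\frac12|z_j|^2-\frac12|z_j-v|^2\le h_*-\ell\sigma^2$, so $\ip v{v-z_j}\ge\frac12\ell\sigma^2$. By \eqref{e:gap2}, $|z_j-v|^2\le8g_j+8g(v)\le C\ip v{v-z_j}$, as required.

\step{Step 5. One competitor survives.} Call $j$ \emph{active} at time $t\ge T$ if $\beta_j\le C_3+1$. By \eqref{e:beta}, there is always an active token, and once a token is inactive, $\beta_j-C_3$ grows at least like $e^t$. By \eqref{e:outJ}, after a bounded time all active tokens belong to $\mathcal J$. By \eqref{e:quad}, they lie within some distance $C_4$ of $e^tv$.

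Let $|x-e^tv|\le C_4+1$. Then
\[
\ip x{x_j}=\ip x{e^tv}-\beta_j+\ip{x-e^tv}{x_j-e^tv}.
\]
By \eqref{e:quad} and \eqref{e:outJ}, the Gibbs measure at $x$ gives weight at most $Ce^{-\beta_j/2}$ to each token, and at least $c$ to each active token. If two tokens $i,j\in\mathcal J$ are active, integrating $\Sigma_t$ along $[x_i,x_j]$ gives
\[
\ddt|x_i-x_j|^2\ge c|x_i-x_j|^4\ge c\delta^4,
\]
where we used (c) and the monotonicity of distances. But $|x_i-x_j|\le2C_4$. So after some time $T_1\le C$ exactly one token $i\in\mathcal J$ is active, and it stays active. Thus $z_i(t)\to v$. Letting $t\to+\infty$ in \eqref{e:quad} shows that $v$ is the only maximizer of $\ip v\cdot$ on $\K$, hence a vertex.

For $t\ge T_1$ and $j\ne i$, we now have $\beta_j\ge ce^t(1+g_j(0))$. So on the unit ball around $x_i(t)$, token $i$ has weight at least $1-C\exp(-ce^t)$, and $|\Sigma_t|\le C\exp(-ce^t)$. For $t\le T_1$, we have $g_i(t)\le e^{T_1}g_i(T_1)\le C$, and \eqref{e:gap} with \eqref{e:cap} gives $|\Sigma_t|\le C$ on this ball. The Lipschitz constant of $m_t$ on the ball thus has time integral at most $C$. By Gr\"onwall's lemma, a token starting within distance $c$ of $x_i(0)$ never leaves it.
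\end{proof}

\subsection{Concluding the proof of Theorem \ref{t:main}}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $b=(\kappa-1)/2$. Take $\alpha>20D/b$ large enough for Proposition \ref{p:local}, then $\tau_0$ large, and set $L=e^{\alpha\tau_0/4}$. Fix $u_0$ and work on the events of Proposition \ref{p:local}. We check the assumptions of Proposition \ref{p:pin} at time $t_0$, with $o=\hat X_{t_0}(u_0)$. The window has radius $L^4e^{-t_0}$. By \eqref{e:out2}, for $u,u'\in\W_{t_0}$ and $r,r'\in[r_0,R_0]$,
\begin{equation}\label{e:bilip}
ce^{t_0}|u-u'|-C|r-r'|\le|X_{t_0}(ru)-X_{t_0}(r'u')|\le Ce^{t_0}|u-u'|+C|r-r'|.
\end{equation}

\step{Step 1. Roundness.} Let $u\in\W_{t_0}$, $\lambda=1+e^{t_0}|u-u_0|$ and $s=t_0-\log\lambda$. By \eqref{e:out1}, the difference $\hat G_t(u)-\hat G_t(u_0)$ is $O(\theta_s)$ at time $s$, and solves $\dot G=2G+O(\theta_t)$ afterwards. As $\kappa<2$, it is at most $C\lambda^{2-\kappa}$ at time $t_0$.

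Let $\Delta Y=Y_{t_0}-\hat Y_{t_0}(u_0)$. For tokens of the shell whose direction lies in the window, \eqref{e:out2} and \eqref{e:bilip} now give
\[
\Delta H\le C(1+|\Delta X|)^{2-\kappa}\le CL^{1-2b}\big(1+|\Delta X|^2/L^2\big).
\]
This implies the bound in (a) for large $L$. All other tokens have $\dd\ge cL^4$. For them, \eqref{e:star} gives $\Delta H\le0$ if $|\Delta X|\le L^2$, and $\Delta H\le|\Delta X|\le\frac A{4L^2}|\Delta X|^2$ otherwise. Any token with $\dd\le1$ satisfies the second part of (a).

\step{Step 2. Sparsity.} Let $|y-o|\le4L$. Then $u=y/|y|$ lies in $\W_{t_0}$, and $|Ru-\hat X_{t_0}(u)|\le1$. Up to a constant independent of $j$, $\ip{Ru}{x_j}$ is the last expression in \eqref{e:star}, centered at $u$. It is therefore at most $C-c\dd(q_j)$, and at least $-C$ for some $j$. As $|y|\ge R/2$, \eqref{e:count} bounds the count in (b) by $Ce^{D\tau_0}s^p\le L^{b/5}s^p$.

\step{Step 3. Separation.} We fix $\tau_0$ so large that the above holds and $e^{-\tau_0}\le\varepsilon/8$. By \eqref{e:star}, the tokens of $\mathcal J$ have $\dd\le CL^3$. So their directions lie well inside the window, and $R_0-r_j\to0$ as $n\to+\infty$. The expected number of pairs of tokens with $\dd\le CL^3$ and $e^{t_0}|u_i-u_j|\le\delta'$ is at most $C(\tau_0)(\delta')^{d-1}$. We choose $\delta'$ to make this at most $\varepsilon/8$. When there is no such pair, \eqref{e:bilip} gives (c) with $\delta=c\delta'$.

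\step{Step 4. Counting.} Constants may now depend on $\varepsilon$. Call $u_0$ \emph{good} if the event of Lemma \ref{l:sample} holds and there is no pair as in Step 3. This has probability at least $1-\varepsilon/4$. Choose at least $cn^\gamma$ deterministic directions at mutual distance at least $20L/R(t_0)$. By Markov's inequality, with probability at least $1-\varepsilon/2$, half of them are good. The event of Proposition \ref{p:early} does not depend on the direction. On it, Proposition \ref{p:pin} yields one token $i$ for each good direction. Its limit is a vertex $v_i$ of $\K$ with
\begin{equation}\label{e:where}
|v_i-e^{-t_0}R(t_0)u_0|\le6Le^{-t_0}.
\end{equation}
These vertices are distinct, which proves (i).

By \eqref{e:bilip} and Proposition \ref{p:pin}, there is $c'>0$ such that the bounds in (ii) hold for $j=i$, and for every $j$ with $|u_j-u_i|\le c'e^{-t_0}$ and $r_j\ge R_0-c'$. If $a=0$ then $\gamma=1$, and (ii) is proved. If $a>0$, such a set with a deterministic center contains on average at least $cne^{-(d-1)t_0}\ge cn^{1-\gamma}$ tokens, a positive power of $n$. By Chernoff's bound on a net of centers, with probability $1-o(1)$ all these sets contain at least $cn^{1-\gamma}$ tokens. This proves (ii).

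Finally, let $\mathcal I$ be the set of tokens just obtained. At most half of their limits attract more than $2n/\#\mathcal I$ tokens. We discard those, which gives (iii).
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{c:rank}]
Let $k=\#\mathcal I$. For each $i\in\mathcal I$, choose a set of $s=\lceil cn^{1-\gamma}\rceil$ indices as in Theorem \ref{t:main}(ii). These sets are disjoint. For an $n\times n$ matrix $N$, let $N'$ be the $k\times k$ matrix obtained by averaging the rows over each set and keeping the columns in $\mathcal I$. Then $\|N\|_F\ge\sqrt s\,\|N'\|_F$ and $\operatorname{rank}N'\le\operatorname{rank}N$.

For $t\ge t_*+C$, the matrix $P(t)'$ is substochastic with diagonal entries at least $0.9$. So $\|P(t)'-I_k\|_F\le\sqrt k/5$. If $N$ has rank at most $k/2$, then $\|I_k-N'\|_F\ge\sqrt{k/2}$. Hence $\|P(t)-N\|_F\ge\frac12\sqrt{sk}\ge c\sqrt n$. Every stochastic matrix satisfies $\|P\|_F\le\sqrt n$.
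\end{proof}

\begin{proof}[Proof of Corollary \ref{c:shape}]
By Proposition \ref{p:early}, with probability $1-o(1)$ the polytope $\K$ lies in the ball of radius $e^{-t_1}(R(t_1)+1)=R_\infty+o(1)$. Since $\varepsilon$ is arbitrary, \eqref{e:where} shows that $\operatorname{dist}(R_\infty u_0,\K)\to0$ in probability for each fixed $u_0$. We conclude by taking a finite net of directions.
\end{proof}

\part{Discussion and open questions}

\section{Outlook}

For isotropic inputs, the clusters of Theorem \ref{t:main} come from the discreteness of the context, and the mean-field limit does not see them. We close with three questions that our proofs leave open.

\subsection{The remaining tokens}
We expect the total number of leaders to be of order $n^\gamma$ when $a>0$ as well, and all but a small fraction of the tokens to lie in clusters of size of order $n^{1-\gamma}$. Proposition \ref{p:pin} controls the dynamics for all times only near a peak. Between peaks, tokens from deeper inside the cloud may reach its boundary at late times, and one has to show that few of them become leaders.

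\subsection{Beyond $D>2$}
The assumption $D>2$ makes the current sampling noise grow faster than the bound of Lemma \ref{l:linear}. When $D<2$, as for the uniform law on a circle, we expect older fluctuations to move the tokens over many ranges of attention before the critical depth, and the exponent to change. The disc and the two-dimensional sphere are on the borderline.

\subsection{Beyond isotropy}
The simulations in \cite{GLPR} use the uniform law on a cube. Its mean-field flow is a product of one-dimensional flows, which suggests that $2^d$ clusters carry almost all tokens. It would be interesting to characterize the laws for which the number of leaders stays bounded as $n$ grows. Proposition \ref{p:pin} uses no symmetry, and applies wherever the boundary of the cloud has become round by the time individual tokens are resolved.

\end{document}
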